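\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\x{{\bf x}}
\def\mR{{\mathbb R}}
\def\mC{{\mathbb C}}
\def\mE{{\mathbb E}}
\def\mP{{\mathbb P}}
\def\cN{{\mathcal N}}
\def\cD{{\mathcal D}}
\def\cE{{\mathcal E}}
\def\cA{{\mathcal A}}
\def\eps{\varepsilon}

\begin{document}

\title{Phase retrieval with rank $d$ measurements -- counting the \emph{ghost} solutions at the critical sample size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\centerline{\bf Abstract}\vspace*{0.1in}

Stojnic \cite{Sto} studied Gaussian phase retrieval with rank $d$ positive semidefinite measurements at sample sizes where the signal is the only solution. We ask how many solutions there are, and where they lie, one measurement before uniqueness sets in. For $d=1$ this is linear algebra. For $d=2$ with $2n$ real unknowns, and for complex phase retrieval in $\mC^n$ with $2n-1$ measurements, we prove that with high probability the number of solutions is
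\[
\left(2\pi e^{-1-\gamma}\right)^{n+o(n)}=(1.2977\ldots)^{n+o(n)},
\]
where $\gamma$ is Euler's constant. All but an exponentially small fraction of them are asymptotically orthogonal to the signal and carry twice its energy. For every sufficiently large fixed $d$ the picture is reversed: there are only $e^{o(n)}$ solutions and all of them converge to the signal.

\vspace*{0.15in}\noindent{\bf Index Terms: Phase retrieval; Rank $d$ measurements; Random quadratic systems; Real solutions}.

\section{Introduction}

Let $\bar\x\in\mR^{dn}$ be a fixed unit vector and let $A_1,\dots,A_m\in\mR^{d\times dn}$ have iid standard normal entries. Phase retrieval (PR) with the rank $d$ measurements $A_i^TA_i$ is the problem
\begin{eqnarray}
\mbox{find} & & \x\nonumber\\
\mbox{subject to} & & \|A_i\x\|=y_i\ (=\|A_i\bar\x\|),\qquad i=1,\dots,m. \label{eq:pr}
\end{eqnarray}
The case $d=2$ is used in \cite{Sto} as a stand-in for complex PR. The central object there is
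\[
\xi(c,x)=\min\Big\{\sum_{i=1}^m\big(y_i-\|A_i\x\|\big)^2:\ \|\x\|^2=c,\ \x^T\bar\x=x\Big\}.
\]
Lower bounds on $\xi$ are used to predict the ratios $\alpha=m/n$ at which descending algorithms succeed when they are confined to $c\le1$. This paper is about the points at which the least squares objective vanishes.

\subsection{A first look at the square system}

We consider two models with exactly as many equations as degrees of freedom.
\begin{itemize}
\item \emph{Real model:} the system (\ref{eq:pr}) with $m=dn$, i.e., $\alpha=d$.
\item \emph{Complex model:} the system (\ref{eq:pr}) with $\x,\bar\x\in\mC^n$ and $m=2n-1$. The entries of $A_i\in\mC^{1\times n}$ have iid standard normal real and imaginary parts. We identify $\mC$ with $\mR^2$ and set $d=2$.
\end{itemize}
Let $\cN$ be the number of solutions up to a global sign or phase. We call a solution other than the signal a \emph{ghost}.

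One more measurement almost surely removes all ghosts. In the square system, on the other hand, there is almost surely at least one. Indeed, the normalized intensities map a closed manifold of dimension $m-1$ into $\mR^{m-1}$, and a regular value of such a map has an even number of preimages. For $d=1$ every choice of signs gives a solvable linear system, so $\cN=2^{m-1}$. For $d\ge2$ the signs become points on spheres and no such enumeration exists. Our question is the following.
\begin{center}
\emph{How many ghosts does a typical square system have, and at which $(c,x)$ are they located?}
\end{center}

\subsection{Relevant prior work}

\noindent $\star$ \underline{\emph{Identifiability:}} The number of generic measurements that determine a generic signal is studied in \cite{BCE,KE,HRWX}. Xu \cite{Xu} recently proved that the minimum for almost everywhere complex PR is exactly $2n$. These results decide whether ghosts exist. The Bayesian analyses \cite{BKMMZ,MLKZ} locate the recovery thresholds of real and complex Gaussian PR. Their posterior is concentrated at $c=1$, which turns out to contain a negligible fraction of the rank two ghosts.

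\noindent $\star$ \underline{\emph{Random polynomial systems:}} For independent, orthogonally invariant Gaussian polynomials, the mean number of real zeros was found by Shub and Smale \cite{SS}, and Subag \cite{Sub} proved concentration in high dimension. This is the closest earlier result on \emph{typical} counts; see \cite{MS} for algorithms. The equations (\ref{eq:pr}) have non-Gaussian coefficients and a planted solution, and we are not aware of an earlier determination of their typical count for any $d\ge2$. The Kac--Rice method \cite{AW} has also been used to bound the number of local minima of overdetermined PR and related losses \cite{MBB,MSa}.

\noindent $\star$ \underline{\emph{Perceptrons:}} Approximate solutions of (\ref{eq:pr}) form a spherical perceptron. A free energy formula for bounded continuous potentials was recently obtained in \cite{OAI}. Counting exact solutions requires more here, since a square Jacobian is nearly singular and the constraints must therefore shrink with $n$. Two ideas that we use come from this literature. One is to expose the constraints one at a time \cite{Tal,PX}. The other is to improve a first moment by conditioning on typical features of the disorder \cite{Bol}.

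\subsection{Our contributions}

\begin{itemize}
\item We give an explicit upper bound on the exponential number of ghosts at each $(c,x)$, for every $d\ge2$ (Theorem \ref{thm:first}).
\item For $d=2$, in both models, we determine the typical exponent of $\cN$ and show that the ghosts concentrate at $(c,x)=(2,0)$ (Theorem \ref{thm:two}). This case is critical: the exponent of the second moment has a degenerate maximum.
\item For all large $d$ we show that the ghosts collapse onto the signal (Theorem \ref{thm:large}). The first moment bound is exponentially large for every $d$, so a further argument is needed.
\item We deduce that with one more measurement, rank two and complex PR are uniquely solvable but exponentially unstable (Section \ref{sec:impl}).
\end{itemize}
We do not compute the rank from which the collapse occurs. For the intermediate ranks we prove only the upper bound.

\section{Analysis of $\cN$ via the first moment}

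Throughout, $d\ge2$ is fixed and $n\to\infty$. ``W.h.p.'' means with probability tending to one. The symbols $C,C_0,c_0,c_1,\dots$ denote positive constants that do not depend on $n$.

\vspace{.1in}\noindent\underline{1) \textbf{\emph{Algebraic characterization:}}}
By invariance, take $\bar\x$ to be the first basis vector. Write $A_i=[a_i,G_i]$, so that $y_i=\|a_i\|$. Write $\x=(x,w)$ and choose the global phase so that $x\ge0$. In both models $w$ ranges over a real Euclidean space of dimension $m-1$. Set
\[
r=\|w\|,\qquad \omega=w/r,\qquad c=x^2+r^2,\qquad k=x/r^2,\qquad F(\x)=(\|A_i\x\|)_{i\le m}.
\]
Let $H\in\mR^{m\times(m-1)}$ be the matrix of $w\mapsto(\langle a_i,G_iw\rangle/y_i)_{i\le m}$, with the real inner product. Given $a=(a_i)_{i\le m}$, it is standard Gaussian. We argue conditionally on $a$ and freely assume finitely many properties of $a$ that hold w.h.p.

Let $A$ be the stack of the $A_i$. Its condition number tends to $(\sqrt d+1)/(\sqrt d-1)<6$. Every solution has $\|A\x\|=\|A\bar\x\|$. Hence w.h.p.\ every ghost satisfies
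\begin{equation}\label{eq:D}
(x,r)\in\cD\triangleq\{x\ge0,\ r>0,\ 1/6\le\sqrt c\le6\}\qquad\mbox{and}\qquad|1-x|\le6r .
\end{equation}
Also, w.h.p.\ $\|A\|\le m$, $1\le\|y\|\le m$ and $\min_iy_i\ge1/m$. The $i$-th row of $DF(\x)$ is $v\mapsto\langle A_i\x,A_iv\rangle/\|A_i\x\|$, so on this event
\begin{equation}\label{eq:lip}
\|DF(\x')-DF(\x)\|\le m^4\|\x'-\x\|\qquad\mbox{if }\min_iF_i(\x)\ge\tfrac1{2m}\mbox{ and }\|\x'-\x\|\le m^{-3}.
\end{equation}
All the Jacobians that we meet have the following form.

\begin{lemma}\label{lem:jac}
Let $J=[B,\Gamma]$, where $B\in\mR^{m\times b}$ is fixed, $b\le3$, and $\Gamma\in\mR^{m\times(m-b)}$ is standard Gaussian. Then $\mE(\det J)^2=\det(B^TB)\,(m-b)!$. If $B^TB\succeq I$, then for all $t>0$
\[
\mP\big(|\det J|<t\sqrt{m!}\ \mbox{ or }\ \|J^{-1}\|>1/t\big)\le m^C\sqrt t .
\]
\end{lemma}
\begin{proof}
After a rotation, $J=\left[\begin{smallmatrix}B'&\Gamma''\\0&\Gamma'\end{smallmatrix}\right]$, where $B'^TB'=B^TB$ and $\Gamma',\Gamma''$ are independent and standard Gaussian. The variable $|\det\Gamma'|$ is a product of independent $\chi_1,\dots,\chi_{m-b}$ variables, which gives the identity. Since $\mE\chi_j^{-1/2}=j^{-1/4}(1+O(1/j))$, we also get $\mE|\det J|^{-1/2}\le m^C(m!)^{-1/4}$. Next, $\|J^{-1}\|\le(1+\|\Gamma''\|)(1+\|\Gamma'^{-1}\|)$, and the norm of each row of $\Gamma'^{-1}$ is distributed as $1/\chi_1$. Thus $\mE\|J^{-1}\|^{1/2}\le m^C$. Markov's inequality completes the proof.
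\end{proof}

\noindent\underline{2) \textbf{\emph{The counting bound:}}}
Let $I_\nu$ be the modified Bessel function and set
\[
\tilde I(s)=\sqrt{2\pi s}\,e^{-s}I_{d/2-1}(s),\qquad \lambda(s)=I_{d/2}(s)/I_{d/2-1}(s).
\]
The function $\tilde I$ is bounded and tends to $1$ at infinity. The function $s(1-\lambda(s))$ is bounded. The Bessel recurrences give
\begin{equation}\label{eq:ric}
\lambda'(s)=1-\lambda(s)^2-(d-1)\lambda(s)/s .
\end{equation}
Given $a$, the variable $F_i(\x)/r$ is noncentral chi. The density of $F_i(\x)$ at $y_i$ is $\varrho(y_i;x,r)/(\sqrt{2\pi}\,r)$, where
\[
\varrho(y;x,r)=x^{-(d-1)/2}\,e^{-(1-x)^2y^2/(2r^2)}\,\tilde I(ky^2),
\]
extended by continuity to $x=0$. With $Y\sim\chi_d$, define
\[
\hat\sigma(x,r)=\frac1m\sum_{i=1}^m\log\varrho(y_i;x,r),\qquad\sigma(x,r)=\mE\log\varrho(Y;x,r).
\]
On compact subsets of $\cD$ the summands are continuous and dominated by $C(1+y_i^2+|\log y_i|)$. Hence $\hat\sigma\to\sigma$ uniformly there, in probability. We also need
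\[
\Phi(p,s)\triangleq\max_{\tau\in\mR}\{p\tau-s(\cosh\tau-1)\}=p\operatorname{arsinh}(p/s)-\sqrt{p^2+s^2}+s\ \le\ \frac{p^2}{2s}.
\]
If $x=e^{-\tau}$, then $(1-x)^2/(2r^2)=k(\cosh\tau-1)$. Therefore
\begin{equation}\label{eq:sigPhi}
\sigma(x,r)\le\Phi\big(\tfrac{d-1}2,dk\big)+\mE\log\tilde I(kY^2),
\end{equation}
and the same holds for $\hat\sigma$ with $dk=k\mE Y^2$ and the last expectation replaced by empirical averages.

Let $\mP_{x,r}$ be the law of $(G_i)$ given $a$ and $F(x,r\omega)=y$, for a fixed unit vector $\omega$. Call an event \emph{admissible} if it is determined by $(a,HH^T)$. Its $\mP_{x,r}$-probability then does not depend on $\omega$. Let $\cN(U)$ be the number of ghosts with $(x,r)\in U$.

\begin{theorem}\label{thm:first}
In both models, for Borel $U\subset\cD$, admissible $\cE$, and $1\le\|y\|\le m$,
\begin{equation}\label{eq:KR}
\mE\big[\cN(U)1_{\cE}\,\big|\,a\big]\le m^C\int_Ur^{-5}e^{m\hat\sigma(x,r)}\,\mP_{x,r}(\cE)^{1/2}\,dx\,dr .
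\end{equation}
Moreover, for every $\delta>0$:

(i) If $U\subset\cD$ is compact, then w.h.p.\ $\cN(U)\le\exp(m\max_U\sigma+\delta m)$.

(ii) If $K$ is a large enough constant, then w.h.p.\ $\cN(\{k\ge K\})\le e^{\delta m}$.
\end{theorem}
\begin{proof}
At any solution with $w\ne0$, the derivative of $F$ with respect to $(G_i)$ is onto. By parametric transversality, almost surely $y$ is a regular value of $F$ on $\{x>0,w\ne0\}$ and also on $\{x=0,w\ne0\}$. The second set has dimension $m-1$, so it contains no solution.

It suffices to prove (\ref{eq:KR}) for relatively open $U$ bounded away from $r=0$. By the inverse function theorem,
\[
\cN(U)\le\liminf_{\eps\to0}\,(2\eps)^{-m}\int_{(x,\|w\|)\in U}1\{\|F-y\|_\infty\le\eps\}\,|\det DF|\,dx\,dw .
\]
Multiply by $1_\cE$ and take expectations. Apply Fatou's lemma, condition on the value of $F(x,w)$, and use Cauchy--Schwarz. The conditional law of $H$ is continuous in this value in total variation, by Scheff\'e's lemma, so $\mP_{x,r}(\cE)$ appears in the limit.

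Given $a$ and $(G_i\omega)_i$, the matrix $DF$ has the form in Lemma \ref{lem:jac}. The columns of $B$ correspond to the directions $\bar\x$, $\omega$ and, in the complex model, ${\rm i}\omega$. At $F=y$ each of them has norm at most $7\|y\|/r$. We obtain
\[
\mE[\cN(U)1_\cE\,|\,a]\le\int_U\frac{e^{m\hat\sigma}}{(\sqrt{2\pi}\,r)^m}\Big(\frac{7m}r\Big)^3\sqrt{m!}\ \mP_{x,r}(\cE)^{1/2}\,|S^{m-2}|\,r^{m-2}\,dx\,dr .
\]
Stirling's formula gives
\begin{equation}\label{eq:stir}
|S^{m-2}|\sqrt{m!}=m^{O(1)}(2\pi)^{m/2}.
\end{equation}
This proves (\ref{eq:KR}), and (i) follows by Markov's inequality.

For (ii), note that the Jacobian at the signal is $[y,H]$. By Lemma \ref{lem:jac}, (\ref{eq:lip}) and (\ref{eq:D}), w.h.p.\ every ghost has $r\ge m^{-C}$. For $k\ge K$, the empirical form of (\ref{eq:sigPhi}) gives
\[
\hat\sigma\le\frac{(d-1)^2m}{8K\|y\|^2}+\frac1m\sum_{i=1}^m\sup_{s\ge Ky_i^2}\log\tilde I(s).
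\]
The right side tends to $0$ as $n\to\infty$ and then $K\to\infty$. Now apply (\ref{eq:KR}) and Markov's inequality.
\end{proof}

\section{Rank two and complex measurements}

\begin{theorem}\label{thm:two}
Consider the real model with $d=2$ or the complex model. Then, in probability,
\[
\frac1m\log\cN\ \longrightarrow\ \Sigma\triangleq\frac12\big(\log2\pi-1-\gamma\big)=0.1303\ldots
\]
For every $\delta>0$ there is $\delta'>0$ such that w.h.p.\ all but a fraction $e^{-\delta'm}$ of the solutions satisfy $|c-2|\le\delta$ and $|x|\le\delta$.
\end{theorem}

The proof has three steps. A scalar inequality controls both the first and the second moment. A martingale argument then produces many exponentially accurate approximate solutions. Finally, these are corrected to exact ones.

\vspace{.1in}\noindent\underline{1) \textbf{\emph{A scalar inequality:}}}
Let $T=Y^2/2$, a standard exponential variable. For $0\le q<1$ set
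\[
\kappa=\frac q{1-q^2},\qquad\Psi(q)=\mE\log I_0(\kappa T)-\frac{q^2}{1-q^2}-\frac12\log(1-q^2).
\]

\begin{lemma}\label{lem:psi}
There is $c_0>0$ such that $\Psi(q)\le-c_0q^4$ on $[0,1)$. For $d=2$ we have $\sigma\le\Sigma$, with equality only at $(x,r)=(0,\sqrt2)$.
\end{lemma}
\begin{proof}
Differentiation gives $d\Psi/d\kappa=\bar\lambda-q$, where $\bar\lambda=\int_0^\infty\lambda(\kappa t)\,te^{-t}dt$. By (\ref{eq:ric}) with $d=2$,
\[
\frac d{dt}\big[te^{-t}\lambda(\kappa t)\big]=te^{-t}\big[\kappa(1-\lambda(\kappa t)^2)-\lambda(\kappa t)\big].
\]
Integrate over $t>0$ and apply Jensen's inequality for the probability density $te^{-t}$. For $\kappa>0$ this gives $\bar\lambda<\kappa(1-\bar\lambda^2)$. Since $q=\kappa(1-q^2)$, we get $\bar\lambda<q$, so $\Psi$ is strictly decreasing. From $\lambda(s)=s/2-s^3/16+O(s^5)$ we have $\bar\lambda=\kappa-\frac32\kappa^3+O(\kappa^5)$, while $q=\kappa-\kappa^3+O(\kappa^5)$. Hence $\Psi(q)=-q^4/8+O(q^6)$, and the first claim follows.

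For the second claim put $v=2/r^2$ and $\kappa=2k$. Using $\mE\log T=-\gamma$, we find
\[
\sigma=\Sigma+\tfrac12\big(1+\log v-v-\kappa^2/v\big)+\mE\log I_0(\kappa T).
\]
For fixed $\kappa$ this is strictly concave in $v$. The maximum is at $v=1/(1-q^2)$ and equals $\Sigma+\Psi(q)$.
\end{proof}

\noindent\underline{2) \textbf{\emph{Approximate solutions:}}}
Fix a small $\eta>0$ and let $\eps=e^{-\eta m}$ and $u_i=y_i/\sqrt2$. For a unit vector $\omega$ in the $w$-space, set
\[
\psi_i(\omega)=\pi_i^{-1}\,1\big\{\big|\,\|G_i\omega\|-u_i\big|\le\eps\big\},\qquad W_j=\int\prod_{i\le j}\psi_i(\omega)\,d\omega .
\]
Here $d\omega$ is the uniform probability measure and $\pi_i$ is chosen so that $\mE[\psi_i|a]=1$. W.h.p.\ $m^{-3}\le u_i^2\le3\log m$ for all $i$. Then, uniformly in $i$,
\begin{equation}\label{eq:pi}
\pi_i=(1+o(1))\,2\eps\,u_ie^{-u_i^2/2}.
\end{equation}

\begin{lemma}\label{lem:W}
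For every sufficiently small fixed $\eta>0$, w.h.p.\ $W_m\ge e^{-o(m)}$. This remains true if $m$ is increased by one in either model.
\end{lemma}
\begin{proof}
\emph{Pairs of points.} Let $q$ be the modulus of the real or complex inner product of $\omega$ and $\omega'$. In all four cases, its density under $d\omega\,d\omega'$ satisfies $p(q)\le m(1-q^2)^{(m-6)/2}$. Let $K_i(q)=\mE[\psi_i(\omega)\psi_i(\omega')|a]$. The joint density of $(\|G_i\omega\|,\|G_i\omega'\|)$ at $(u,v)$, divided by the product of its marginals, equals
\[
\frac1{1-q^2}\,e^{-q\kappa(u^2+v^2)/2}I_0(\kappa uv)\ \le\ e^{f_q(uv)},\qquad f_q(t)\triangleq-\log(1-q^2)-q\kappa t+\log I_0(\kappa t).
\]
Since $tf_q'(t)=\frac{qt}{1+q}-\kappa t(1-\lambda(\kappa t))$, we have $|f_q'(t)|\le1+C/t$ uniformly in $q$. In particular, $\log K_i(q)\le f_q(u_i^2)+o(1/m)$.

By the Dvoretzky--Kiefer--Wolfowitz inequality, w.h.p.\ $|\#\{i\le j:u_i^2\le t\}-j\mP(T\le t)|\le\sqrt m\log m$ for all $j$ and $t$. Integrate this against $f_q'$ over $[m^{-3},3\log m]$. The rest of the half-line contains no $u_i^2$ and contributes $o(1)$. Uniformly in $j$ and $q$, we obtain
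\[
\sum_{i\le j}\log K_i(q)\le j\,\mE f_q(T)+m^{0.6}=j\Psi(q)-\frac j2\log(1-q^2)+m^{0.6}.
\]
We claim that, for an absolute constant $c_1>0$,
\begin{equation}\label{eq:pair}
p(q)\prod_{i\le j}K_i(q)\le\exp\big(2m^{0.6}-c_1(m-j)q^2-c_1mq^4\big),\qquad j\le m,\quad0\le q<1 .
\end{equation}
For $j\le m-6$ this follows from Lemma \ref{lem:psi} and $(m-j)q^2+jq^4\ge mq^4$. Each of the last six factors is at most $m^C$ when $q\le1/2$, and is always at most $1/\pi_i\le m^Ce^{\eta m}$. For $q>1/2$ and small $\eta$, the loss $e^{6\eta m}$ is absorbed by the quartic term. This proves (\ref{eq:pair}).

\emph{A barrier.} For constants $C_0$ and $\Lambda$ chosen below, set
\[
b=\frac1{3(\Lambda+2)},\qquad n_j=m-j+m^{1-b},\qquad L_j=m^{2/3}\Big(\frac{2m}{n_j}\Big)^{\Lambda},\qquad q_j^2=\frac{C_0L_j}{n_j}.
\]
Both $L_j$ and $q_j$ increase with $j$. We have $m^{2/3}\le L_j\le2^\Lambda m^{1-2b}$ and $q_j^2=O(m^{-b})$. Comparison with an integral gives
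\begin{equation}\label{eq:sumq}
\sum_{i<j}q_i^2\le C_0L_j/\Lambda .
\end{equation}
We will show that w.h.p.\ $W_j\ge e^{-L_j}$ for all $j\le m$. For $j<m$ define
\[
Q_j=\iint_{q>q_j}K_{j+1}(q)\prod_{i\le j}\psi_i(\omega)\psi_i(\omega')\,d\omega\,d\omega' .
\]
If $m-j-1\ge n_j/3$, then $(m-j-1)q_j^2\ge C_0L_j/3$. Otherwise $n_j\le2m^{1-b}$, and the choice of $b$ gives $mq_j^4\ge C_0^2L_j/4$. By (\ref{eq:pair}) we can therefore fix $C_0$, \emph{independently of} $\Lambda$, so that $\mE[Q_j|a]\le e^{-4L_j}$ for large $m$. Consequently, w.h.p.\ $Q_j\le e^{-3L_j}$ for all $j$. We take $\Lambda=60C_0$.

\emph{Adding one equation.} Let $\mE_j$ denote expectation given $a,G_1,\dots,G_j$. Call $j$ \emph{regular} if $W_j\ge e^{-L_j}$ and $Q_j\le e^{-3L_j}$. For such $j$, let $\langle\cdot\rangle$ denote the average over independent samples from $W_j^{-1}\prod_{i\le j}\psi_i\,d\omega$. Then
\begin{equation}\label{eq:tail}
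\big\langle K_{j+1}(q)1\{q>q_j\}\big\rangle=Q_j/W_j^2\le e^{-m^{2/3}}.
\end{equation}
Expand in Laguerre polynomials: $\psi_{j+1}(\omega)=1+\sum_{l\ge1}e_l\,{\mathcal L}_l(\|G_{j+1}\omega\|^2/2)$. The $l$-th term lies in the Gaussian chaos of order $2l$, and its values at $\omega$ and $\omega'$ have covariance $e_l^2q^{2l}$. In particular $K_{j+1}(q)=1+\sum_{l\geq1}e_l^2q^{2l}$. The coefficient $e_l$ is an average of ${\mathcal L}_l(u^2/2)$ over $|u-u_{j+1}|\le\eps$. Since $|{\mathcal L}_l(t)|\le(1+t)^l$, we get $|e_l|\le\beta_j^l$, where $\beta_j=2+u_{j+1}^2=O(\log m)$.

Write
\[
W_{j+1}/W_j=\langle\psi_{j+1}\rangle=1+D_j+D_j',
\]
where $D_j$ collects the terms with $1\le l\le l_0$. For a large enough constant $l_0$, (\ref{eq:tail}) yields
\[
\mE_jD_j'^2\le\sum_{l>l_0}(\beta_jq_j)^{2l}+e^{-m^{2/3}}\le m^{-10},\qquad\mE_jD_j=0,\qquad\mE_jD_j^2\le3\beta_j^2q_j^2\le m^{-b/2}.
\]
For non-regular $j$ put $D_j=D_j'=0$. Gaussian hypercontractivity \cite{Jan} states that $\|P\|_s\le(s-1)^{l_0}\|P\|_2$ for $s\ge2$ and every polynomial $P$ of degree at most $2l_0$. Apply it to $D_j$ with a large constant $s$. A union bound then shows that w.h.p.\ $|D_j|\le1/4$ and $|D_j'|\le m^{-2}$ for all $j$. On this event, for regular $j$,
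\[
\log(W_{j+1}/W_j)\ge D_j-D_j^2-2m^{-2}.
\]

\emph{Summation.} The martingale with increments $D_j-D_j^2+\mE_jD_j^2$ has variance $O(m)$. By Doob's inequality, it stays below $m^{0.6}$ in absolute value w.h.p. The same holds for the partial sums of $\beta_j^2-10$, since $\mE(2+T)^2=10$. As $q_i\le1$ is increasing, summation by parts gives $\sum_{i<j}\beta_i^2q_i^2\le10\sum_{i<j}q_i^2+2m^{0.6}$. If $0,\dots,j-1$ are regular, then (\ref{eq:sumq}) implies
\[
\log W_j\ge-30C_0L_j/\Lambda-O(m^{0.6})=-L_j/2-O(m^{0.6})\ge-L_j .
\]
Since $W_0=1$, induction gives $W_m\ge e^{-L_m}=e^{-o(m)}$.
\end{proof}

\noindent\underline{3) \textbf{\emph{Exact solutions:}}}

\begin{proof}[Proof of Theorem \ref{thm:two}]
The set $\cD\cap\{k\le K\}$ is compact. Theorem \ref{thm:first} and Lemma \ref{lem:psi} thus give $\cN\le e^{m\Sigma+o(m)}$ w.h.p. They also give a strictly smaller exponent outside any neighborhood of $(x,r)=(0,\sqrt2)$. It remains to prove the matching lower bound on $\cN$.

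Let $\x_0=(0,\sqrt2\,\omega)$. In the real model put $J=DF(\x_0)$. In the complex model $DF(\x_0)$ vanishes on ${\rm i}\x_0$, and we let $J$ be its restriction to the real orthogonal complement of ${\rm i}\x_0$ in $\mC^n$. In both cases $J$ is $m\times m$. Call $\x_0$ \emph{good} if
\[
\|F(\x_0)-y\|_\infty\le\sqrt2\,\eps,\qquad|\det J|\ge\eps^{1/10}\sqrt{m!},\qquad\|J^{-1}\|\le\eps^{-1/10}.
\]
The set $\cA$ of good points is invariant under the global phase.

Reweight the law of $(G_i)$ by $\prod_i\psi_i(\omega)$. Then $J=[B,\Gamma]$, with $\Gamma$ standard Gaussian and independent of $B$. The columns of $B$ correspond to $\omega$, $\bar\x$ and, in the complex model, ${\rm i}\bar\x$. Its rows are $y_i(2^{-1/2},\cos\phi_i,\sin\phi_i)+O(\eps)$ with iid uniform angles $\phi_i$; the last entry is absent in the real model. Hoeffding's inequality, applied to the rows with $1\le y_i\le2$, gives $B^TB\succeq I$ outside an event of exponentially small probability. By Lemma \ref{lem:jac}, the contribution to $W_m$ of points that are not good has exponentially small mean. By Lemma \ref{lem:W}, it is w.h.p.\ at most $W_m/2$. Hence w.h.p.
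\begin{equation}\label{eq:area}
{\rm area}(\cA)\ge e^{-o(m)}\,2^{m/2}\,|S^{m-2}|\prod_{i=1}^m\pi_i .
\end{equation}

Set $\rho=\eps^{3/4}$ and let $\x_0$ be good. By (\ref{eq:lip}), the map $v\mapsto v-J^{-1}(F(\x_0+v)-y)$ is a $\frac12$-contraction on the ball $\|v\|\le\rho/3$ in the domain of $J$. It moves the origin by at most $\sqrt{2m}\,\eps^{9/10}\le\rho/6$. Thus there is an exact solution within distance $\rho/3$ of $\x_0$. It follows that $\cN$ is at least the size of a maximal subset of $\cA$ that is $\rho$-separated modulo the global phase. The $\rho$-neighborhoods of the orbits of this subset cover $\cA$, so it remains to bound the area of $\cA$ in one such neighborhood.

Let $P$ be the part of $\cA$ within distance $2\rho$ of $\x_0$. Thicken $P$ by $\eps/m^3$ in each of the two or three directions normal to the sphere $\{x=0,\ r=\sqrt2\}$. The resulting set has volume at least $(\eps/m^3)^3\,{\rm area}(P)$. By (\ref{eq:lip}) and $\|A\|\le m$, its points satisfy
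\[
\|F(\x_0)-y+DF(\x_0)(\x-\x_0)\|_\infty\le\sqrt2\,\eps\,(1+1/m).
\]
Its volume is therefore at most $e\,(2\sqrt2\eps)^m/|\det J|$. (In the complex model, the extra direction ${\rm i}\x_0$ contributes a factor at most $6\rho\le1$.) The part of $\cA$ within distance $\rho$ of the orbit of $\x_0$ is covered by at most $10/\rho$ phase rotations of $P$. For large $m$ its area is thus at most $\eps^{-4}(2\sqrt2\eps)^m/\sqrt{m!}$.

Combining this with (\ref{eq:area}), (\ref{eq:pi}) and (\ref{eq:stir}) gives
\[
\cN\ge\eps^4e^{-o(m)}\prod_{i=1}^m\sqrt{2\pi}\,u_ie^{-u_i^2/2}=\exp\big(m(\Sigma-4\eta)-o(m)\big).
\]
The last step is the law of large numbers, with $\mE\log u_i=-\gamma/2$ and $\mE u_i^2=1$. Since $\eta$ can be arbitrarily small, the proof is complete.
\end{proof}

\section{Measurements of large rank}

\begin{theorem}\label{thm:large}
There is an absolute constant $d_0$ such that the following holds in the real model for every fixed $d\ge d_0$ and $\delta>0$. W.h.p.\ $\cN\le e^{\delta m}$, and every solution of (\ref{eq:pr}) is within distance $\delta$ of $\bar\x$ or $-\bar\x$.
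\end{theorem}

Part (i) of Theorem \ref{thm:first} cannot prove this. For $d\ge3$ put $M=(d-1)(d-3)/4$. The function $s\log\tilde I(s)$ is bounded and tends to $-M/2$. So the maximum of $\sigma$ at a given $k$, which is the right side of (\ref{eq:sigPhi}), equals
\[
\frac{d-1}{4d(d-2)\,k}+o(1/k)>0\qquad(k\to\infty).
\]
We will show that a ghost at such a location forces an atypical event for $H$. The cost of this event is of order $m/k$, with a constant that does not decay with $d$.

\vspace{.1in}\noindent\underline{1) \textbf{\emph{The first moment for large $d$:}}}

\begin{lemma}\label{lem:sig}
For $k>0$ define $\theta$ by $\sinh\theta=1/(2k)$. There are numbers $\delta_d\to0$ (as $d\to\infty$), independent of $(x,r)$, such that
\[
\sigma\le\tfrac12(\theta-\tanh\theta)+\delta_d\,\theta\qquad\mbox{and}\qquad\sigma\le\tfrac12(\theta-\tanh\theta-\log\cosh\theta)+\delta_d .
\]
\end{lemma}
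\begin{proof}
In this proof $o(1)$ refers to $d\to\infty$ and is uniform in $k$. Let $\mu=d/2-1$, and let $p$ be either $\mu$ or $\sqrt M=\mu-o(1)$. Since $\partial_p\Phi(p,s)=\operatorname{arsinh}(p/s)$,
\[
\Phi\big(\tfrac{d-1}2,dk\big)-\Phi(p,dk)\le\big(\tfrac{d-1}2-p\big)\theta .
\]
Next, $\partial_s^2\Phi=p^2/(s^2\sqrt{p^2+s^2})$ is positive. It equals $(1+o(1))\tanh\theta/(2k^2d)$ when $|s/k-d|\le d^{2/3}$. Expand $\Phi(p,kY^2)$ around $Y^2=d$, and drop the nonnegative remainder outside this range. Since $\mE Y^2=d$ and ${\rm Var}\,Y^2=2d$, we get
\begin{equation}\label{eq:Phidiff}
\Phi\big(\tfrac{d-1}2,dk\big)-\mE\Phi(p,kY^2)\le\big(\tfrac{d-1}2-p\big)\theta-\big(\tfrac12-o(1)\big)\tanh\theta .
\end{equation}

The logarithmic derivative $v$ of $\sqrt s\,I_\mu(s)$ solves $v'+v^2=1+M/s^2$. Near $0$ we have $v\sim(\mu+\frac12)/s$, so $v>\sqrt{1+M/s^2}$ there. This inequality persists, because at a first contact $v'$ would vanish while the right side has negative derivative. Integrating from $s$ to $\infty$ gives $\log\tilde I(s)\le-\Phi(\sqrt M,s)$. With (\ref{eq:sigPhi}) and (\ref{eq:Phidiff}), this proves the first bound.

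Debye's expansion \cite[(10.41.3)]{DLMF} states that, uniformly in $s>0$,
\[
\log\tilde I(s)=-\Phi(\mu,s)-\tfrac14\log(1+\mu^2/s^2)+O(1/\mu).
\]
The function $\log(1+\mu^2/s^2)$ is convex in $s$, so $\frac14\mE\log(1+\mu^2/(kY^2)^2)\ge\frac12\log\cosh\theta-o(1)$. The second bound now follows from (\ref{eq:sigPhi}) and (\ref{eq:Phidiff}) with $p=\mu$.
\end{proof}

\noindent\underline{2) \textbf{\emph{A typical event that excludes nearby ghosts:}}}

\begin{lemma}\label{lem:event}
There is an absolute constant $c_2>0$ with the following property. For every sufficiently large $d$ there is an admissible event $\cE$, holding w.h.p., such that for every fixed $K$, w.h.p.\ over $a$,
\[
\mP_{x,r}(\cE)\le e^{-c_2m/k}\qquad\mbox{for all }(x,r)\in\cD\mbox{ with }1000\le k\le K .
\]
\end{lemma}
\begin{proof}
All constants in this proof are absolute. In the stated range $1/7\le x\le6$.

\emph{The event.} Order the equations so that $y_1\ge\dots\ge y_m$. Let $S_+$ consist of the first $\lfloor m/5\rfloor$ indices, and $S_-$ of the $\lfloor m/5\rfloor$ indices that follow $\lfloor3m/5\rfloor$. For large $d$, the central limit theorem for $\chi^2_d$ and the law of large numbers show that w.h.p.
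\begin{gather}
y_i^2\ge d+\sqrt d/2\ \mbox{ on }S_+,\qquad d/2\le y_i^2\le d\ \mbox{ on }S_-,\label{eq:y1}\\
\frac1m\sum_i\frac{d^2}{y_i^4}\le2,\qquad\frac1m\sum_i\frac{(y_i^2-d)^2}{y_i^2}\le3.\label{eq:y2}
\end{gather}
(The means in (\ref{eq:y2}) are $\frac{d^2}{(d-2)(d-4)}$ and $\frac{2d}{d-2}$.) Let $h_i=\pm1/y_i$ on $S_\pm$ and $h_i=0$ elsewhere. Then $h\perp y$ and $\|h\|^2\le m/d$. Put $\hat h=h/\|h\|$.

For $\ell\le m/8$, let $V_\ell$ be the space of vectors in $\mR^m$ that are orthogonal to $y$ and $h$ and vanish on the last $\ell$ coordinates. Its dimension is $m-\ell-2$. Let $R_\ell$ be the distance from $H^T\hat h$ to $H^TV_\ell$. Given $a$, we have $R_\ell^2\sim\chi^2_{\ell+1}$. So for any constant $c_3>0$, the admissible event
\[
\cE=\big\{R_\ell^2\le(1+c_3)\ell\ \mbox{ for all }\sqrt m\le\ell\le m/8\big\}
\]
holds w.h.p.

\emph{The effect of a ghost.} Work under $\mP_{x,r}$ and take $\ell=\lceil m/k\rceil$. Let $t=H\omega$. The restriction of $H$ to $\omega^\perp$ is standard Gaussian and independent of $t$. Put $t_1=\hat h^Tt$, and let $t_2$ be the norm of the projection of $t$ on $V_\ell$. Choose an orthonormal basis of $V_\ell$ that starts with the direction of this projection. The matrix $H^T$ maps the other $m-\ell-3$ basis vectors into $\omega^\perp$. After projecting out their images, we obtain
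\[
R_\ell^2=\min_{\beta\in\mR}\big\{(t_1-\beta t_2)^2+\|g_1-\beta g_2\|^2\big\},
\]
where $g_1,g_2\in\mR^{\ell+1}$ are independent standard Gaussian vectors. Outside an event of probability $e^{-\Omega(\ell)}$, we have $\|g_1-\beta g_2\|^2\ge(1-c_3)\ell(1+\beta^2)$ for all $\beta$, and then
\begin{equation}\label{eq:R}
R_\ell^2\ge(1-c_3)\,\ell\,\Big(1+\frac{t_1^2}{\ell+t_2^2}\Big).
\end{equation}
We show below that $t_2^2\le C\ell$ and $t_1^2\ge\ell/C$ outside an event of probability $e^{-\Omega(\ell)}$. For small enough $c_3$, (\ref{eq:R}) then contradicts $\cE$, which proves the lemma.

\emph{The law of $t$.} Let $\zeta_i$ be the cosine of the angle between $a_i$ and $xa_i+rG_i\omega$. Then $t_i=y_i(\zeta_i-x)/r$. The $\zeta_i$ are independent, with densities proportional to $e^{s\zeta}(1-\zeta^2)^{\nu}$ on $[-1,1]$, where $s=s_i=ky_i^2$ and $\nu=(d-3)/2$. This law has mean $\lambda(s)$ and variance $\lambda'(s)$.

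The variable $1-\zeta$ is stochastically dominated by a Gamma variable of shape $\nu+1$ and rate $s$, since the ratio of the densities is decreasing. The Brascamp--Lieb inequality \cite{BL} bounds the variance of a density $e^{-V}$ with $V''>0$ by $\mE[1/V'']$. Here $V''\ge\nu/(1-\zeta)^2$. For $d\ge6$ these two facts give
\begin{equation}\label{eq:lam}
1-\lambda(s)\le\frac{d-1}{2s},\qquad0\le\lambda'(s)\le\frac{(\nu+1)(\nu+2)}{\nu s^2}\le\frac d{s^2}.
\end{equation}
Let $\Delta=\zeta-\lambda(s)$. The second derivative of $\log\mE e^{z\Delta}$ is $\lambda'(s+z)$, so
\begin{equation}\label{eq:mgf}
\log\mE e^{z\Delta}\le2dz^2/s^2\qquad\mbox{for }|z|\le s/2 .
\end{equation}
Suppose that $s\ge d$. Taking $z=\pm sv/4$ gives $\mP(|\Delta|\ge v)\le2e^{-sv^2/8}$ for $0\le v\le2$, which is the whole range of $|\Delta|$. Taking $z=\pm s/\sqrt d$ gives $\mE\Delta^4\le Cd^2/s^4$. By Cauchy--Schwarz,
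\begin{equation}\label{eq:sq}
\mE e^{s\Delta^2/32}\le1+s\,(\mE\Delta^4)^{1/2}(\mE e^{s\Delta^2/16})^{1/2}\le1+Cd/s .
\end{equation}

\emph{Upper bound on $t_2$.} We may subtract any multiple of $y$ from $t$ and discard the last $\ell$ coordinates. Hence
\[
t_2^2\le\frac1x\sum_{i\le m-\ell}s_i\big(\zeta_i-\lambda(kd)\big)^2\le14\sum_{i\le m-\ell}s_i\Delta_i^2+14\sum_{i}s_i\big(\lambda(s_i)-\lambda(kd)\big)^2 .
\]
By (\ref{eq:lam}), the $i$-th term of the last sum is at most $(y_i^2-d)^2/(ky_i^2)$. By (\ref{eq:y2}), that sum is at most $3\ell$. Also by (\ref{eq:y2}), we have $\sum_id/s_i\le2\ell$, and at most $2m/k^2\le\ell$ indices have $s_i<d$. So (\ref{eq:sq}) applies to every $i\le m-\ell$. Chernoff's bound gives $\sum_{i\le m-\ell}s_i\Delta_i^2\le C\ell$ with probability at least $1-e^{-\ell}$.

\emph{Lower bound on $t_1$.} We have $h^Tt=Z/r$, where $Z=\sum_{S_+}\zeta_i-\sum_{S_-}\zeta_i$. Put $s_-=kd$, $s_+=k(d+\sqrt d/2)$ and $\lambda_\pm=\lambda(s_\pm)$. Subtracting the two instances of (\ref{eq:ric}) gives
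\[
(\lambda_+-\lambda_-)\Big(\lambda_++\lambda_-+\frac{d-1}{s_+}\Big)=(d-1)\lambda_-\Big(\frac1{s_-}-\frac1{s_+}\Big)+\lambda'(s_-)-\lambda'(s_+).
\]
For large $d$, the right side is at least $1/(6k\sqrt d)$ by (\ref{eq:lam}). The second factor on the left is at most $3$. Since $\lambda$ is increasing, (\ref{eq:y1}) gives $\mE Z\ge m/(100k\sqrt d)$. Apply (\ref{eq:mgf}) with $z=\pm c_4k\sqrt d$ and a small constant $c_4$:
\[
\mP_{x,r}\Big(Z<\frac m{200k\sqrt d}\Big)\le\exp\Big(-\frac{c_4m}{200}+4c_4^2m\Big)=e^{-\Omega(m)}.
\]
Outside this event, $t_1^2\ge dZ^2/(mr^2)\ge m/(200^2xk)\ge\ell/C$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:large}]
We have $\theta\le1/(2k)$ and $\theta-\tanh\theta\le\theta^3/3$. By the first bound of Lemma \ref{lem:sig}, there is an absolute $K_1\ge1000$ such that $\sigma\le c_2/(4k)$ for all $k\ge K_1$ and all large $d$.

The function $\theta-\tanh\theta-\log\cosh\theta$ vanishes at $0$ and has derivative $\tanh^2\theta-\tanh\theta<0$. By the second bound and continuity, $\sigma$ has a negative maximum on $\cD\cap\{k\le K_1\}$ for all large $d$. By Theorem \ref{thm:first}(i), w.h.p.\ this set contains no ghost.

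Fix any $K>K_1$. On the compact set $\cD\cap\{K_1\le k\le K\}$, apply (\ref{eq:KR}) with the event of Lemma \ref{lem:event}. The integrand is at most
\[
\exp\Big(\frac{c_2m}{4k}-\frac{c_2m}{2k}+o(m)\Big)\le\exp\Big(-\frac{c_2m}{4K}+o(m)\Big).
\]
Since $\cE$ holds w.h.p., this set also contains no ghost w.h.p. Hence all ghosts have $k>K$, and so $r^2\le6/K$. For large $K$, the distance claim follows from (\ref{eq:D}) and the bound on $\cN$ from Theorem \ref{thm:first}(ii).
\end{proof}

\section{Numerical evaluations and algorithmic implications}\label{sec:impl}

At zero overlap, $\sigma(0,r)$ is maximized at $c=r^2=d/(d-1)$. The first three maxima are as follows.
\[
\begin{array}{c|ccc}
d&2&3&4\\\hline
\max_r\sigma(0,r)&\frac12(\log2\pi-1-\gamma)&1-\gamma-\log\frac32&\frac12\log4\pi-\frac32\big(\gamma+\log\frac43\big)\\[2pt]
\mbox{value}&0.1303&0.0173&-0.0318
\end{array}
\]
Thus, already for $d=4$, Theorem \ref{thm:first} shows that w.h.p.\ every solution of the square system has overlap bounded away from zero.

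For $d=2$ and $m=2n$, the unconstrained least squares objective has exponentially many global minimizers, and nearly all of them are uncorrelated with the signal. The restriction $c\le1$, enforced in \cite{Sto} by a log barrier, discards all but an exponentially small fraction of them. For $d\ge d_0$ and $m=dn$, every global minimizer is a consistent estimate, with no constraint on the norm.

Lemma \ref{lem:W} also applies at the first sample size where the solution is unique. This is $m=2n+1$ for rank two and $m=2n$ for complex PR. There, w.h.p.\ some vector orthogonal to $\bar\x$, of norm $\sqrt2$, reproduces every measurement to within $\sqrt2\,e^{-\eta m}$. In the notation of \cite{Sto},
\[
0<\xi(2,0)\le2me^{-2\eta m}.
\]
An exponentially small perturbation of the data therefore makes this vector an exact solution.

\section{Conclusion}

We counted and located the solutions of Gaussian rank $d$ phase retrieval when the numbers of equations and unknowns agree. Rank two and complex measurements leave $(2\pi e^{-1-\gamma})^{n+o(n)}$ solutions, concentrated at $(c,x)=(2,0)$. Measurements of large fixed rank leave $e^{o(n)}$ solutions, all of them at $(c,|x|)=(1,1)$ asymptotically.

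The typical exponent for $d=3$ and the smallest rank at which the collapse occurs remain open. A non-rigorous replica symmetric expansion near the signal suggests that $d=4$ is the borderline case, but we have no proof of this.

\end{document}
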